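\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{Structured Linear Contextual Bandits:\\ A Short Smoothed Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy play can fail in linear contextual bandits, but it succeeds once
adversarial contexts receive a small Gaussian perturbation. For a structured
parameter, Sivakumar, Wu and Banerjee stated regret bounds in terms of a
Gaussian width. We give a short proof of these bounds, in both the single and
the multi parameter setting, for every norm and every adaptive adversary. The
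proof combines two Gaussian estimates with a supermartingale, and needs no
restricted eigenvalue condition and no chaining. The statement requires a
repair: with the advertised number of initial rounds, the single parameter
bound is false for the original constrained least squares estimator, with or
without preconditioning. Our greedy algorithm therefore averages over the
constraint set instead of minimizing over it.
\end{abstract}

\section{Introduction}

Contextual bandits model repeated decisions, such as recommendations or
treatments, in which only the outcome of the chosen action is seen. In round
$t\le T$ of the linear version, a learner is shown $k\ge2$ contexts
$x_1^t,\dots,x_k^t\in\R^p$, picks $z^t=x_{i^t}^t$, and observes
$y^t=\ip{z^t}{\theta^*_{i^t}}+\omega^t$, where $\omega^t$ is
$\kappa$-sub-Gaussian noise. Its regret is
\[
\Reg(T)=\sum_{t=1}^T\Big(\max_i\ip{x_i^t}{\theta_i^*}-\ip{z^t}{\theta^*_{i^t}}\Big).
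\]
In the single parameter setting all the $\theta_i^*$ equal one vector
$\theta^*$. In the multi parameter setting they may differ.

A greedy learner always takes the arm that looks best, and can suffer linear
regret. Bastani et al.~\cite{bbk} showed that diverse contexts prevent this.
Kannan et al.~\cite{kmrww} introduced the smoothed model
$x_i^t=\mu_i^t+g_i^t$, in which an adaptive adversary picks $\mu_i^t$ in the
unit ball and $g_i^t\sim N(0,\sigma^2I)$. They proved single parameter regret
$\tilde O(\sqrt{pT}/\sigma^2)$. Related analyses cover Bayesian
regret~\cite{rsvw}, the Lasso~\cite{liu}, and polylogarithmic regret for
independent contexts~\cite{ko}.

Sivakumar, Wu and Banerjee~\cite{swb} brought structure into this model
through a norm $R$. Put
\[
K=\{\theta:R(\theta)\le R(\theta^*)\},\qquad
A=\mathrm{cone}(K-\theta^*)\cap S^{p-1},\qquad
\beta=\max_{i\le k,\,t\le T}\ \sup_{v\in A}|\ip{x_i^t}{v}|.
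\]
Let $w=w(A)=E\sup_{v\in A}\ip hv$, with $h\sim N(0,I)$, be the Gaussian width,
and set
\[
W=w+\sqrt{\log\log T}+\sqrt{\log(1/\delta)},\qquad
t_{\min}=W^2\log^2(2k),\qquad \gamma=\kappa W\sqrt{\log(2k)}.
\]
Their main theorem \cite[Theorem 2]{swb} says that for $T\gg t_{\min}$, with
probability at least $1-4\delta$, a greedy algorithm that knows $K$ has
\begin{equation}\label{eq:main}
\Reg(T)=O\Big(\frac{\gamma\,\beta\,\log(T)\sqrt T}{\sigma}\Big).
\end{equation}
Their argument uses preconditioning, a restricted eigenvalue condition,
quadratic forms of dependent variables, and generic chaining. We know of no
other argument for \eqref{eq:main} at this generality. We prove
\eqref{eq:main} without those tools. Our results compare with \cite{swb} as
follows.
\begin{enumerate}
\item Theorem~\ref{thm:single} gives \eqref{eq:main} for every norm, every
adaptive adversary, and all $p$, $k$ and $\sigma$. Up to constants it has the
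same $\gamma$ and the same $t_{\min}$, and its leading term has
$\sqrt{\log T}$ in place of $\log T$.
\item Our algorithm is greedy, but \emph{its estimator is not that of}
\cite{swb}. Some change is necessary: the original algorithm can have linear
regret when $t_{\min}=O(\log T)$, and so can its version without
preconditioning (Proposition~\ref{prop:false}). Our estimator uses the noise
parameter $\kappa$ as well as $K$. We do not claim that it can be computed in
polynomial time for every $K$.
\item For the original algorithm, our main lemma still yields \eqref{eq:main}
when $w$ is of order $\sqrt p$, and on every fixed instance once $T$ is large
enough (Proposition~\ref{prop:true}).
\end{enumerate}
With the same estimator, Theorem~\ref{thm:multi} gives the multi parameter
bound of \cite[Theorem 3]{swb}, with a warm start of the same order.

Section~\ref{sec:overview} explains the argument and the origin of its
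ingredients. Sections~\ref{sec:single} and~\ref{sec:multi} state the results
for the two settings, and Section~\ref{sec:conc} concludes. Proofs are in the
appendices, and that of Theorem~\ref{thm:single} is complete by the end of
Appendix~\ref{app:single}.

{\bf Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\Pi_K$ for
Euclidean projection, and $c$ for positive absolute constants that may vary.
The notation $\tilde O$ hides logarithms and $\kappa$. We assume $T\ge3$,
$\delta\le1/4$ and $0<\|\theta^*\|\le1$. This normalization and the absolute
value in $\beta$ are used implicitly in the proof of \cite[Lemma 1]{swb}. We
let $\|\mu_i^t\|\le b$, so that $b=1$ is the smoothed adversary and $b=0$ gives
Gaussian contexts. The $\sigma$-field $\cF_{t-1}$ contains the past and the
means $\mu_i^t$. The $g_i^t$ are independent of it and of each other, and
$E[e^{s\omega^t}\mid\cF_{t-1},x_1^t,\dots,x_k^t]\le e^{s^2\kappa^2/2}$ for all
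real $s$. Ties go to the smallest index.

\section{Overview of Main Technical Results}\label{sec:overview}

{\bf Greedy algorithm.} Let $\pi$ be the law of $\Pi_Kh$ for $h\sim N(0,I)$.
After $t$ rounds we reweight this prior by the least squares loss,
\begin{equation}\label{eq:rho}
\rho_t(d\theta)\ \propto\
\exp\Big(-\frac1{4\kappa^2}\sum_{\tau\le t}
\big(y^\tau-\ip{z^\tau}{\theta}\big)^2\Big)\,\pi(d\theta),
\end{equation}
and play greedily for the mean of $\rho_t$. The algorithm is deterministic and
never explores. Exponential weighting is a standard tool in sparse
regression~\cite{dt} and has been used for sparse bandits~\cite{aps12}. Priors
obtained by projecting onto a norm ball were proposed by Xu and Duan~\cite{xd}.

{\bf Estimation error.} Two facts make $\rho_t$ concentrate near $\theta^*$.
First, every one-dimensional projection of the selected context has density
$O(\sqrt{\log k}/\sigma)$, so a wrong parameter loses weight at a geometric
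rate. We prove this with a monotonicity argument known from anti-concentration
of Gaussian maxima~\cite{cck}. Second, near $\theta^*$ the prior has as much
mass as a distribution in dimension $w^2+1$. This follows from the classical
law of a Gaussian vector projected onto a cone~\cite{mt}, and it is how the
structure enters. We combine the two facts as in the theory of tempered
posteriors~\cite{zhang,bpy}, using a mixture of supermartingales as
in~\cite{aps11}. Since we integrate over $\theta$, no concentration inequality
for the design has to hold uniformly over $A$.

{\bf Regret.} As in \cite{kmrww,swb}, the regret of a round is at most $2\beta$
times the estimation error, and summing gives \eqref{eq:main}. With several
parameters we also need every arm that is often optimal to be often played.
This is the margin idea of \cite{kmrww}, which we implement by shifting one
Gaussian coordinate.

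\section{Single Parameter Regret Analysis}\label{sec:single}

We analyze Algorithm~\ref{alg:single}. The analysis uses only that $K$ is
closed and convex and contains $0$ and $\theta^*$.

\begin{algorithm}[h]
\caption{Averaged Greedy (single parameter)}\label{alg:single}
\begin{algorithmic}[1]
\FOR{$t=1$ to $T$}
\STATE Let $\hat\theta^t\in K$ be the mean of $\rho_{t-1}$, defined in \eqref{eq:rho}
\STATE Play $i^t=\argmax_i\ip{x_i^t}{\hat\theta^t}$ and record $(z^t,y^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemm}[\bf Regret in One Round]\label{lem:round}
A round played greedily for $\hat\theta\in K$ has regret at most
$2\beta\min\{1,\|\hat\theta-\theta^*\|\}$.
\end{lemm}

\subsection{Gaussian and Smoothed Adversarial Contexts}

Call round $t$ \emph{admissible} if $i^t=\argmax_i\ip{x_i^t}{v_i}$ for some
$\cF_{t-1}$-measurable vectors $v_1,\dots,v_k$, or if $i^t$ is itself
$\cF_{t-1}$-measurable. All rounds of all algorithms in this paper are
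admissible. Define
\[
q_i^t=P(i^t=i\mid\cF_{t-1}),\qquad
\lambda(m)=\frac{\sigma^2}{96\,\kappa^2\log(2m)}\quad(m\ge1).
\]

\begin{lemm}[\bf Properties of the Selected Context]\label{lem:context}
In an admissible round, for every $\Delta\in\R^p$,
\[
E\big[e^{-\ip{z^t}{\Delta}^2/(8\kappa^2)}\,\big|\,\cF_{t-1}\big]
\le\big(1+\lambda(k)\|\Delta\|^2\big)^{-1/2}.
\]
If we also condition on $i^t=i$, where $q_i^t>0$, the same holds with
$\lambda(1/q_i^t)$ in place of $\lambda(k)$.
\end{lemm}

\begin{lemm}[\bf Prior Mass]\label{lem:prior}
For every $s\ge0$,
\[
\int e^{-s\|\theta-\theta^*\|^2}\pi(d\theta)\ge e^{-1}(1+s)^{-(w^2+1)}.
\]
\end{lemm}

Together these lemmas bound the estimation error in terms of the effective
dimension
\[
D=(w^2+1)\log\big(1+T^2\beta^2/\kappa^2\big)+2\log(2/\delta).
\]

\begin{lemm}[\bf Single Parameter Estimation Error]\label{lem:est}
Suppose all rounds are admissible. With probability at least $1-2\delta$, for
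all $t$ with $2D\le t\le T$,
\[
\int\|\theta-\theta^*\|^2\rho_t(d\theta)\le\frac{4D}{\lambda(k)\,t}.
\]
\end{lemm}

\begin{theo}[\bf Smoothed Adversary Regret Bounds]\label{thm:single}
With probability at least $1-3\delta$, Algorithm~\ref{alg:single} satisfies
\begin{gather}
\beta\le\bar\beta:=b+\sigma\big(w+\sqrt{2\log(2kT/\delta)}\big),\label{eq:beta}\\
\Reg(T)\le6\beta D+\frac{80\,\beta\kappa}{\sigma}\sqrt{DT\log(2k)}.\label{eq:explicit}
\end{gather}
Suppose moreover that $T\gg t_{\min}$, in the precise sense that
\begin{equation}\label{eq:large}
T\ge\max\big\{t_{\min},\ (\sigma/\kappa)^2t_{\min},\ b/\kappa\big\}.
\end{equation}
Then on the same event
\begin{equation}\label{eq:clean}
\Reg(T)\le c\beta\Big(W^2\log T+\frac{\gamma\sqrt{T\log T}}{\sigma}\Big)
=O\Big(\frac{\gamma\,\beta\,\log(T)\sqrt T}{\sigma}\Big).
\end{equation}
\end{theo}

The cases $b=0$ and $b=1$ correspond to Theorems 1 and 2 of \cite{swb}. When
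$\sigma\le1\le\kappa$, condition \eqref{eq:large} is just $T\ge t_{\min}$. The
meaning of ``$\gg$'' has to depend on $\kappa$, because the right side of
\eqref{eq:main} vanishes with $\kappa$ and the regret of the first round does
not. The bound on $\beta$ printed in \cite{swb} omits the factor $kT$ in
\eqref{eq:beta}. It cannot be omitted, since $\beta$ is a maximum over $kT$
independently perturbed contexts.

\subsection{The Least Squares Estimators}

Nothing in this subsection is needed for our two theorems. Algorithm~1 of
\cite{swb} works in episodes. For each power of two $n$, it takes the design
matrix $Z$ and rewards $y$ of rounds $n+1,\dots,2n$ and minimizes
$\|F(y-Z\theta)\|^2$ over $K$. It plays greedily for the minimizer in rounds
$2n+1,\dots,4n$. Here $F=US^{-1}U^\top$ is the Puffer
preconditioner~\cite{jr}, where $Z/\sqrt n=USV^\top$ is the compact singular
value decomposition. Call this algorithm \emph{Puffer Greedy}, and call the
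version with $F=I$ \emph{Plain Greedy}.

\begin{prop}[\bf Failure of Least Squares]\label{prop:false}
Let $k=2$, $R=\|\cdot\|_1$ and $\theta^*=e_1$, let the noise be independent
$N(0,1)$, and fix $\delta$. For each of Puffer Greedy and Plain Greedy there
are instances with $T\to\infty$, $\sigma\le1$, $t_{\min}=O(\log T)$ and a
nonadaptive adversary, on which $\Reg(T)\ge T/4$ with probability tending to
one, while the right side of \eqref{eq:main} is $\tilde O(T^{9/10})$.
\end{prop}

Thus Theorem 2 of \cite{swb} fails with $t_{\min}=\tilde\Theta(w^2)$, the value
asserted in the introduction and in Corollary 1 of that paper. One faulty step
there infers an upper bound on $\ip{u}{(Z^\top Z)^{-1}u}$ over $u\in A$ from a
lower bound on $\ip{u}{Z^\top Zu}$ over $u\in A$. That the preconditioner can
amplify noise was already noted in \cite{jr,liu}. The following weaker bound
does hold.

\begin{prop}[\bf Regret of the Original Algorithm]\label{prop:true}
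Replace $w$ by $\sqrt p$ in $W$, $t_{\min}$ and $\gamma$, and assume
\eqref{eq:large}. Then Puffer Greedy satisfies \eqref{eq:clean} with
probability at least $1-3\delta$.
\end{prop}

This is \eqref{eq:main} when $w$ is of order $\sqrt p$. Since
$\sqrt{p\log T}=o(\log T)$ for fixed $p$, it also gives \eqref{eq:main}, with
the original $\gamma$, on every fixed instance for all sufficiently large $T$.

\subsection{Examples}

Take $\sigma=1/\sqrt p$, so that $\bar\beta=\tilde O(1)$, and assume
\eqref{eq:large}. With the widths computed in \cite{crpw},
Theorem~\ref{thm:single} gives the following regret.
\begin{enumerate}
\item For $s$-sparse $\theta^*$ and the $\ell_1$ norm, it is
$\tilde O(\sqrt{s\log p}\,\sqrt{pT})$.
\item For a $p_1\times p_2$ matrix of rank $r$, with $p=p_1p_2$ and the nuclear
norm, it is $\tilde O(\sqrt{r(p_1+p_2)}\,\sqrt{pT})$.
\item Without structure it is $\tilde O(p\sqrt T)$. Here we may take $K=\R^p$,
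and $\hat\theta^t$ is then ridge regression.
\end{enumerate}

\section{Multi Parameter Regret Analysis}\label{sec:multi}

Arm $i$ now has its own $K_i$, $A_i$ and prior $\pi_i$. Let $w=\max_iw(A_i)$,
and use $A_i$ for arm $i$ in the definition of $\beta$. We assume
$\|\theta_i^*\|=1$, as \cite{swb} does implicitly by giving
$\ip{g_i^t}{\theta_i^*}$ variance $\sigma^2$. Both a warm start and some lower
bound on these norms are known to be necessary~\cite{kmrww}. Let $\rho_{i,t}$
be \eqref{eq:rho} formed from $\pi_i$ and the rounds in which arm $i$ was
played.

\begin{algorithm}[h]
\caption{Averaged Greedy (multi parameter)}\label{alg:multi}
\begin{algorithmic}[1]
\STATE Play the arms in turn for $T_0=kn_0$ rounds
\FOR{$t=T_0+1$ to $T$}
\STATE For each $i$, let $\hat\theta_i^t$ be the mean of $\rho_{i,t-1}$
\STATE Play $i^t=\argmax_i\ip{x_i^t}{\hat\theta_i^t}$ and record $(z^t,y^t)$
\ENDFOR
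\end{algorithmic}
\end{algorithm}

Define
\[
\ell=\log(2kT),\qquad
\bar D=(w^2+1)\log\big(1+T^2\bar\beta^2/\kappa^2\big)+2\log(2k/\delta),\qquad
\epsilon=\frac{\sigma}{18\bar\beta\sqrt\ell}.
\]
Let $N_i^t$ count the rounds $\tau\in(T_0,t]$ with $i^\tau=i$ and
$q_i^\tau\ge1/(kT)$. Call a round $t>T_0$ \emph{accurate} if
$\|\hat\theta_j^t-\theta_j^*\|\le\epsilon$ for all $j$. This event belongs to
$\cF_{t-1}$. Write $i_*^t$ for the optimal arm.

\begin{lemm}[\bf Margin Condition]\label{lem:margin}
In an accurate round, $P(i_*^t=i\mid\cF_{t-1})\le4q_i^t+1/(kT)$ for every $i$.
\end{lemm}

\begin{lemm}[\bf Multi Parameter Estimation Error]\label{lem:estmulti}
Let $n_0\ge2\bar D$. With probability at least $1-3\delta$, we have
$\beta\le\bar\beta$ and, for all $i$ and all $T_0\le t<T$,
\[
\|\hat\theta_i^{t+1}-\theta_i^*\|^2\le
\min\Big\{\frac{4\bar D}{\lambda(1)\,n_0},\
\frac{4\bar D}{\lambda(kT)\,(n_0+N_i^t)}\Big\}.
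\]
\end{lemm}

The first bound keeps every round accurate. The margin condition then forces
$N_i^t$ to grow whenever arm $i$ contributes to the regret.

\begin{theo}[\bf Multi Parameter Regret Bounds]\label{thm:multi}
Let $n_0\ge\bar D\max\{2,\,10^5\kappa^2\bar\beta^2\ell/\sigma^4\}$. With
probability at least $1-4\delta$, Algorithm~\ref{alg:multi} satisfies
$\beta\le\bar\beta$ and
\[
\Reg(T)\le2\beta T_0+\frac{180\,\beta\kappa}{\sigma}\sqrt{\bar D\,\ell\,kT}.
\]
In particular, assume \eqref{eq:large} and put $W_k=W+\sqrt{\log k}$,
$\gamma_k=\kappa W_k\sqrt\ell/\sigma$ and $r=\sigma\sqrt\ell$. Then
\[
T_0\ge ck\max\Big\{W_k^2\log T,\ \frac{\gamma_k^2r^2\bar\beta^2}{\sigma^4}\Big\}
\quad\text{suffices for}\quad
\Reg(T)\le2\beta T_0+c\beta\gamma_k\sqrt{kT\log T}.
\]
\end{theo}

This is the regret bound of \cite[Theorem 3]{swb}, improved by a factor
$\sqrt{\log T}$. The second term of the maximum is the warm start stated there,
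with the random $\beta$ replaced by its upper bound. The first term is below
the $W_k^2\log^2(kT)$ samples per arm that the proof in \cite{swb} also
requires.

\subsection{Examples}

For $\sigma=1/\sqrt p$, a warm start of $\tilde O(kp^2w^2)$ rounds is followed
by regret $\tilde O(w\sqrt{pkT})$. In the sparse case the warm start is
$\tilde O(kp^2s\log p)$, and without structure it is $\tilde O(kp^3)$.

\section{Conclusions}\label{sec:conc}

A greedy algorithm attains the Gaussian width regret bounds of \cite{swb},
although in general the original single parameter algorithm does not. The
perturbation bounds the density of the selected context, and the structure
gives a projected Gaussian prior large mass near the true parameter. We leave
open whether a polynomial time estimator attains the same bounds for the usual
structured norms.

\begin{thebibliography}{99}\small

\bibitem{aps11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
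Improved algorithms for linear stochastic bandits. In {\em NIPS}, 2011.

\bibitem{aps12} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
Online-to-confidence-set conversions and application to sparse stochastic
bandits. In {\em AISTATS}, 2012.

\bibitem{almt} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
Living on the edge: phase transitions in convex programs with random data.
{\em Information and Inference}, 3, 2014.

\bibitem{bbk} H.~Bastani, M.~Bayati, and K.~Khosravi.
Mostly exploration-free algorithms for contextual bandits. arXiv:1704.09011.

\bibitem{bpy} A.~Bhattacharya, D.~Pati, and Y.~Yang.
Bayesian fractional posteriors. {\em Annals of Statistics}, 47, 2019.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart.
{\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{crpw} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky.
The convex geometry of linear inverse problems.
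{\em Foundations of Computational Mathematics}, 12, 2012.

\bibitem{cck} V.~Chernozhukov, D.~Chetverikov, and K.~Kato.
Comparison and anti-concentration bounds for maxima of Gaussian random vectors.
{\em Probability Theory and Related Fields}, 162, 2015.

\bibitem{dt} A.~Dalalyan and A.~B. Tsybakov.
Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity.
{\em Machine Learning}, 72, 2008.

\bibitem{jr} J.~Jia and K.~Rohe.
Preconditioning the Lasso for sign consistency.
{\em Electronic Journal of Statistics}, 9, 2015.

\bibitem{kmrww} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S. Wu.
A smoothed analysis of the greedy algorithm for the linear contextual bandit
problem. In {\em NeurIPS}, 2018.

\bibitem{ko} S.-J. Kim and M.-h. Oh.
Local anti-concentration class: logarithmic regret for greedy linear contextual
bandit. In {\em NeurIPS}, 2024.

\bibitem{liu} Z.~Liu, H.~Wang, B.~Waggoner, Y.~Liu, and L.~Chen.
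A smoothed analysis of online Lasso for the sparse linear contextual bandit
problem. arXiv:2007.08561.

\bibitem{mt} M.~B. McCoy and J.~A. Tropp.
From Steiner formulas for cones to concentration of intrinsic volumes.
{\em Discrete \& Computational Geometry}, 51, 2014.

\bibitem{rsvw} M.~Raghavan, A.~Slivkins, J.~Wortman Vaughan, and Z.~S. Wu.
Greedy algorithm almost dominates in smoothed contextual bandits.
arXiv:2005.10624.

\bibitem{swb} V.~Sivakumar, Z.~S. Wu, and A.~Banerjee.
Structured linear contextual bandits: a sharp and geometric smoothed analysis.
arXiv:2002.11332, 2020.

\bibitem{ville} J.~Ville.
{\em \'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{xd} M.~Xu and L.~L. Duan.
Bayesian inference with the $l_1$-ball prior: solving combinatorial problems
with exact zeros. arXiv:2006.01340.

\bibitem{zhang} T.~Zhang.
From $\varepsilon$-entropy to KL-entropy: analysis of minimum information
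complexity density estimation. {\em Annals of Statistics}, 34, 2006.

\end{thebibliography}

\appendix

\section{Background and Preliminaries}\label{app:back}

The two theorems rely on three classical facts. Throughout, $h\sim N(0,I)$.

\medskip\noindent{\bf Ville's inequality} \cite{ville}.
A nonnegative supermartingale started at $1$ stays below $1/\delta$ at all
times with probability at least $1-\delta$.

\medskip\noindent{\bf Gaussian concentration} \cite{blm}.
If $f$ is $1$-Lipschitz, then $\mathrm{Var}\,f(h)\le1$ and
$P(f(h)\ge Ef(h)+s)\le e^{-s^2/2}$ for $s\ge0$. A union bound over the $2kT$
variables $\sup_{v\in A}\ip{\pm g_i^t}{v}$ therefore gives \eqref{eq:beta}
with probability at least $1-\delta$, in either setting.

\medskip\noindent{\bf Projection onto a cone} \cite[Corollary 3.2]{mt}.
For a closed convex cone $C$, the law of $\|\Pi_Ch\|^2$ is a mixture of
chi-square laws. That is, it is $\chi^2_J$ for a random $J\in\{0,\dots,p\}$.

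For a polyhedral cone the reason is elementary. The point $\Pi_Ch$ lies in the
relative interior of a given face exactly when the component of $h$ in the span
of that face lies there and the orthogonal component lies in the polar cone. On
this event $\Pi_Ch$ equals the first component, and the event is independent of
the length of that component. General cones follow by approximation.

\section{Results on Gaussian Random Variables}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:context}]
Condition on $\cF_{t-1}$ and drop $t$, writing $I$ for the selected arm. Assume
$\Delta\ne0$, and put $u=\Delta/\|\Delta\|$. Fix $i$ with $q_i>0$, and let
$\xi=\ip{g_i}{u}/\sigma$, which has the standard normal density $\varphi$.

Changing $\xi$ alone changes only the score of arm $i$, and does so with a
fixed slope. Hence $\psi(s)=P(I=i\mid\xi=s)$ is monotone. Replacing $u$ by $-u$
if necessary, take it nondecreasing. Then for every $s$,
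\[
\varphi(s)\psi(s)=\psi(s)\int_s^\infty x\varphi(x)\,dx
\le\int_\R|x|\varphi(x)\psi(x)\,dx=q_i\nu,
\qquad \nu:=E\big[|\xi|\bigm|I=i\big].
\]
Jensen's inequality gives
$e^{\nu^2}\le E[e^{\nu|\xi|}\mid I=i]\le2e^{\nu^2/2}/q_i$, so
$\nu\le\sqrt{2\log(2/q_i)}$. Given $I=i$, the variable
$\ip zu=\ip{\mu_i}{u}+\sigma\xi$ therefore has density at most
$\sqrt{2\log(2/q_i)}/\sigma$. Averaging over $i$ and using the concavity of
$\sqrt{\log}$, its unconditional density is at most $\sqrt{2\log(2k)}/\sigma$.

Now let $X$ have density at most $B$, and let $s\ge0$. The expectation
$Ee^{-sX^2}$ is largest when $X$ is uniform on $[-\frac1{2B},\frac1{2B}]$.
Since $e^{-y}\le(1+2y/3)^{-3/2}$ for $y\ge0$,
\[
Ee^{-sX^2}\le\int_0^1e^{-sx^2/(4B^2)}dx
\le\int_0^1\Big(1+\frac{sx^2}{6B^2}\Big)^{-3/2}dx
=\Big(1+\frac{s}{6B^2}\Big)^{-1/2}.
\]
Both claims follow by taking $X=\ip zu$ and $s=\|\Delta\|^2/(8\kappa^2)$.
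\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $C$ be the closure of $\mathrm{cone}(K-\theta^*)$, and put
$f(h)=\|\Pi_Ch\|=\max\{0,\sup_{v\in A}\ip hv\}$. The variance bound gives
$Ef^2\le w^2+1$, as in \cite{almt}. Since $f^2\sim\chi_J^2$ with $EJ=Ef^2$,
Jensen's inequality yields
\[
Ee^{-sf^2/2}=E(1+s)^{-J/2}\ge(1+s)^{-(w^2+1)/2}.
\]
For $\Delta=\Pi_Kh-\theta^*$, optimality of the projection gives
$\|\Delta\|^2\le\ip{h-\theta^*}{\Delta}$, so $\|\Delta\|\le f(h-\theta^*)$. The
law of $h-\theta^*$ has density
$\Lambda=e^{-\ip h{\theta^*}-\|\theta^*\|^2/2}$ with respect to that of $h$,
and $E\Lambda^{-1}=e^{\|\theta^*\|^2}\le e$. By Cauchy--Schwarz,
\[
Ee^{-s\|\Delta\|^2}\ge E\big[e^{-sf^2}\Lambda\big]
\ge\frac{(Ee^{-sf^2/2})^2}{E\Lambda^{-1}}
\ge e^{-1}(1+s)^{-(w^2+1)}.\qedhere
\]
\end{proof}

\section{Proofs for Single Parameter Setting}\label{app:single}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
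By the definition of $\beta$,
\begin{equation}\label{eq:lip}
|\ip{x_i^t}{\theta-\theta^*}|\le\beta\|\theta-\theta^*\|
\qquad\text{for all }\theta\in K.
\end{equation}
Taking $\theta=0$ bounds the regret of any round by $2\beta$. If $x$ is the
optimal context, greedy choice gives
$\ip{x-z^t}{\theta^*}\le\ip{x-z^t}{\theta^*-\hat\theta}
\le2\beta\|\hat\theta-\theta^*\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
For $\theta\in K$ write $\Delta=\theta-\theta^*$ and
$d_\tau=\ip{z^\tau}{\Delta}$. Since
$y^\tau-\ip{z^\tau}{\theta}=\omega^\tau-d_\tau$,
\[
\rho_t(d\theta)=\frac{L_t(\theta)\,\pi(d\theta)}{\int L_t\,d\pi},\qquad
L_t(\theta)=\prod_{\tau\le t}
\exp\Big(\frac{2\omega^\tau d_\tau-d_\tau^2}{4\kappa^2}\Big).
\]

{\bf 1. Upper bound for the numerator.}
Given $\cF_{\tau-1}$ and the contexts of round $\tau$, the $\tau$th factor of
$L_t$ has mean at most $e^{-d_\tau^2/(8\kappa^2)}$, because the noise is
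sub-Gaussian. By Lemma~\ref{lem:context},
$L_t(\theta)(1+\lambda(k)\|\Delta\|^2)^{t/2}$ is then a supermartingale started
at $1$. So is its integral against $\pi$. By Ville's inequality, with
probability at least $1-\delta$,
\begin{equation}\label{eq:num}
\int L_t\,\big(1+\lambda(k)\|\Delta\|^2\big)^{t/2}d\pi\le1/\delta
\qquad\text{for all }t\le T.
\end{equation}

{\bf 2. Lower bound for the denominator.}
Use $2\omega d\ge-\omega^2/T-Td^2$ and \eqref{eq:lip}. For all $t\le T$ and
$\theta\in K$ we get
\[
L_t(\theta)\ge Y^{-1}e^{-T^2\beta^2\|\Delta\|^2/\kappa^2},\qquad
Y=\exp\Big(\frac1T\sum_{\tau\le T}\frac{(\omega^\tau)^2}{4\kappa^2}\Big).
\]
With an independent $\xi\sim N(0,1)$, each noise variable satisfies
$Ee^{\omega^2/(4\kappa^2)}=Ee^{\xi\omega/(\sqrt2\kappa)}\le Ee^{\xi^2/4}=\sqrt2$.
By convexity $EY\le\sqrt2$, so $Y\le\sqrt2/\delta$ with probability at least
$1-\delta$. Lemma~\ref{lem:prior} holds for every $s$, and hence for the random
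value $T^2\beta^2/\kappa^2$. Since $e\sqrt2<4$, on this event
\begin{equation}\label{eq:den}
\int L_t\,d\pi\ge\frac\delta4\big(1+T^2\beta^2/\kappa^2\big)^{-(w^2+1)}
\qquad\text{for all }t\le T.
\end{equation}

{\bf 3. The estimation error.}
Dividing \eqref{eq:num} by \eqref{eq:den} gives
$\int(1+\lambda(k)\|\Delta\|^2)^{t/2}d\rho_t\le e^D$. For $t\ge2D\ge2$,
Jensen's inequality yields
\[
1+\lambda(k)\int\|\Delta\|^2d\rho_t\le e^{2D/t}\le1+4D/t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Work on the event where \eqref{eq:beta} and Lemma~\ref{lem:est} both hold. At
most $2D+1\le3D$ rounds are played with fewer than $2D$ observations, and each
costs at most $2\beta$. For $t\ge2D$ we have
$\|\hat\theta^{t+1}-\theta^*\|^2\le4D/(\lambda(k)t)$, since $\hat\theta^{t+1}$
is the mean of $\rho_t$. Lemma~\ref{lem:round} and
$\sum_{t\le T}t^{-1/2}\le2\sqrt T$ give
\[
\Reg(T)\le6\beta D+8\beta\sqrt{DT/\lambda(k)},
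\]
which implies \eqref{eq:explicit}.

Under \eqref{eq:large}, each of $w^2$, $\log(2k)$, $\log(1/\delta)$,
$(\sigma/\kappa)^2$ and $b/\kappa$ is at most $T$. Hence
$\bar\beta\le5\kappa T$. Also $w^2+1\le W^2$, so
\begin{equation}\label{eq:D}
D\le W^2\log(1+25T^4)+3\log(1/\delta)\le10W^2\log T.
\end{equation}
This gives the first bound in \eqref{eq:clean}. The second follows because
$W\le\kappa\sqrt T/\sigma$ by \eqref{eq:large}.
\end{proof}

\section{Proofs for Multi Parameter Setting}\label{app:multi}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Condition on $\cF_{t-1}$, drop $t$, and let $\xi\sim N(0,I_k)$. The vector of
true scores and the vector of estimated scores have the same laws,
respectively, as
\[
X_j(\xi)=\ip{\mu_j}{\theta_j^*}+\sigma\xi_j
\qquad\text{and}\qquad
\hat X_j(\xi)=\ip{\mu_j}{\hat\theta_j}+\sigma\|\hat\theta_j\|\xi_j .
\]
The claim concerns only these two laws, so we may use one $\xi$ for both. Put
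$a=2\sqrt\ell\ge2$. If $\|\xi\|_\infty\le2a$, then
$|X_j-\hat X_j|\le\epsilon(b+2\sigma a)\le3\epsilon\bar\beta=\sigma/(3a)$.

Let $H$ be the set of $\xi$ such that $\|\xi\|_\infty\le a$ and $i$ maximizes
$X_j(\xi)$. Then
\[
P(i_*=i)\le P(H)+2ke^{-a^2/2}\le P(H)+1/(kT).
\]
At every point of $H+e_i/a$, arm $i$ leads the true scores by at least
$\sigma/a$, so it is the unique maximizer of the estimated scores. On $H$ this
shift multiplies the Gaussian density by
$e^{-\xi_i/a-1/(2a^2)}\ge e^{-9/8}\ge1/4$. Thus
$q_i\ge P(H+e_i/a)\ge P(H)/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estmulti}]
Fix $i$ and put $\Delta=\theta-\theta_i^*$. Define $L_t$ as in the proof of
Lemma~\ref{lem:est}, keeping only the rounds with $i^\tau=i$, and let
\[
Q_t(\theta)=\prod_{\tau\le t:\ i^\tau=i}
\big(1+\lambda(1/q_i^\tau)\|\Delta\|^2\big)^{1/2}.
\]
The product $L_tQ_t$ is unchanged when $i^t\ne i$. Given $\cF_{t-1}$ and
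$i^t=i$, it is multiplied by a factor of mean at most $1$, by the second part
of Lemma~\ref{lem:context}. So $\int L_tQ_t\,d\pi_i$ is a supermartingale, and
Step 1 applies to it. Step 2 is unchanged. Use both steps with $\delta/k$ for
each arm, together with \eqref{eq:beta}. With probability at least $1-3\delta$
we obtain $\int Q_t\,d\rho_{i,t}\le e^{\bar D}$ for all $i$ and $t\le T$.

The $n_0$ warm start rounds of arm $i$ have $q_i^\tau=1$, and $\lambda$ is
decreasing. For $t\ge T_0$, therefore, $Q_t$ is at least each of
\[
\big(1+\lambda(1)\|\Delta\|^2\big)^{n_0/2}
\qquad\text{and}\qquad
\big(1+\lambda(kT)\|\Delta\|^2\big)^{(n_0+N_i^t)/2}.
\]
Step 3, applied to each, gives the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Let $M_i^t$ count the accurate rounds $\tau\le t$ with
$i\in\{i^\tau,i_*^\tau\}$. Let $U,V\in\{0,1\}$ be the increments of $M_i$ and
$N_i$ in a round $t>T_0$. By Lemma~\ref{lem:margin} and the definition of
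$N_i$,
\[
E[U\mid\cF_{t-1}]\le5q_i^t+\frac1{kT},\qquad
E[V\mid\cF_{t-1}]\ge q_i^t-\frac1{kT}.
\]
Checking the four cases shows that $e^{U/10-V}\le1+(U-5V)/9$, and the right
side has conditional mean at most $e^{1/T}$. So $\exp(M_i^t/10-N_i^t-t/T)$ is a
supermartingale. By Ville's inequality, with probability at least $1-\delta$ we
have $N_i^t\ge M_i^t/10-1-\log(k/\delta)$ for all $i$ and $t\le T$. Since
$n_0\ge2+\log(k/\delta)$, this gives
\begin{equation}\label{eq:count}
n_0+N_i^t\ge(M_i^t+1)/10.
\end{equation}

Suppose that Lemma~\ref{lem:estmulti} holds as well. By the choice of $n_0$ its
first bound is at most $\epsilon^2$, so every round after $T_0$ is accurate. As
in Lemma~\ref{lem:round}, a warm start round costs at most $2\beta$, and a
later round costs at most
$\beta\sum_{i\in\{i^t,i_*^t\}}\|\hat\theta_i^t-\theta_i^*\|$. The $m$th time
that arm $i$ occurs in such a sum, its squared error is at most
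$40\bar D/(\lambda(kT)m)$, by \eqref{eq:count} and the second bound of
Lemma~\ref{lem:estmulti}. Since $\sum_iM_i^T\le2T$,
\[
\Reg(T)-2\beta T_0
\le2\beta\sqrt{\frac{40\bar D}{\lambda(kT)}}\sum_{i=1}^k\sqrt{M_i^T}
\le2\beta\sqrt{\frac{80\bar DkT}{\lambda(kT)}}
\le\frac{180\,\beta\kappa}{\sigma}\sqrt{\bar D\,\ell\,kT}.
\]
Under \eqref{eq:large}, the computation in \eqref{eq:D} gives
$\bar D\le10W_k^2\log T$. Hence
$\kappa^2\bar D\ell/\sigma^2\le10\gamma_k^2\log T\le10\gamma_k^2r^2/\sigma^2$,
and the last claim follows.
\end{proof}

\section{Proofs for the Least Squares Estimators}\label{app:ls}

If $Z$ has full column rank and $\theta_{\rm LS}=(Z^\top Z)^{-1}Z^\top y$, then
$F(y-Z\theta)=\sqrt n\,UV^\top(\theta_{\rm LS}-\theta)$. The Puffer estimate is
therefore $\Pi_K\theta_{\rm LS}$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Here $K$ is the unit $\ell_1$ ball. Every $v\in A$ has
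$\|v\|_1\le2|v_1|\le2$, so $w=O(\sqrt{\log p})$. Both instances have $p\le T$
and $\sigma\le1$. Hence $t_{\min}=O(\log T)$, and the right side of
\eqref{eq:main} is $\tilde O(\sqrt T/\sigma)$. All bounds on random quantities
in this proof hold with probability tending to one.

{\bf Puffer Greedy.} Take all $\mu_i^t=0$, $\sigma=1$, $p$ a power of two, and
$T=4p$. Rounds $p+1,\dots,2p$ give a square matrix $Z$. Given the earlier
rounds, its rows are independent with density $2\varphi_p(z)\Phi(\ip zv)$.
Here $\varphi_p$ is the $N(0,I)$ density, $\Phi$ is the normal distribution
function, and $v$ is the normalized current estimate, or $0$ if that estimate
vanishes.

Multiply each row and its noise by a common random sign, independently across
rows. This leaves $Z^{-1}\omega$ unchanged and makes $[Z,\omega]$ a standard
Gaussian matrix. The kernel of that matrix is a uniformly random line, spanned
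by $(Z^{-1}\omega,-1)$. So $\theta_{\rm LS}$ has the law of $e_1+h/h_0$, with
$h_0\sim N(0,1)$ independent of $h$. As $p\to\infty$ it follows that
$\|\theta_{\rm LS}\|_\infty>|\theta_{{\rm LS},1}|+1$.

Projection onto $K$ is soft thresholding, at a level of at least
$\|\theta_{\rm LS}\|_\infty-1$, so $\hat\theta_1=0$. In the last $2p$ rounds
the choice of arm thus ignores the first coordinates. The regrets of these
rounds are then i.i.d.\ with mean $1/\sqrt\pi>1/2$. Hence $\Reg(T)\ge T/4$,
while \eqref{eq:main} is $\tilde O(\sqrt T)$.

{\bf Plain Greedy.} Let $m$ be a power of four, and take $p=m^2$, $\sigma=1/m$,
$n=m^{5/2}$ and $T=4n$. Then \eqref{eq:main} is $\tilde O(T^{9/10})$. Up to
round $2n$ the two arms share a mean, which cycles through
$e_2,\dots,e_{m+1}$. Afterwards their means are $e_1$ and $-e_1$.

For rounds $n+1,\dots,2n$, split $Z=M+G$ into means and perturbations. The
entries of $G$ are $\tilde O(\sigma)$, and the noise of the episode is
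independent of $G$. So all entries of $M^\top G$, $G^\top G$ and $G^\top\omega$
are $\tilde O(m^{1/2})$. Since $\|\hat\theta-e_1\|_1\le2$, the vector
$\Gamma=Z^\top(y-Z\hat\theta)$ satisfies
\[
\Gamma_1=\tilde O(m^{1/2}),\qquad
\Gamma_j=m^{3/4}h_j-m^{3/2}\hat\theta_j+\tilde O(m^{1/2})\quad(2\le j\le m+1),
\]
where the $h_j=m^{-3/4}(M^\top\omega)_j$ are independent $N(0,1)$. At least
$m/4$ of these indices have $|h_j|\ge1$, and one of those has
$|\hat\theta_j|\le4/m$. For that index $|\Gamma_j|>|\Gamma_1|$.

By first order optimality, $\hat\theta$ maximizes $\ip{\Gamma}{\cdot}$ over the
$\ell_1$ ball, so $\hat\theta_1=0$. Each of the last $2n$ rounds then selects
the arm with mean $-e_1$ independently with probability $1/2$, at cost
$2-o(1)$. Hence $\Reg(T)\ge n=T/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:true}]
Apply Lemma~\ref{lem:est} to each episode separately, with $\R^p$ in place of
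$K$ and $\delta/\log_2T$ in place of $\delta$. Apply \eqref{eq:beta} once, with
$A=S^{p-1}$. As in \eqref{eq:D}, with probability at least $1-3\delta$ the
conclusion of the lemma holds in every episode with $D$ replaced by
$D'=cW^2\log T$.

At the end of an episode of length $n\ge2D'$, the measure \eqref{eq:rho} is
Gaussian, with covariance $\Sigma=(I+Z^\top Z/(2\kappa^2))^{-1}$ and mean
$\bar\theta=\Sigma Z^\top y/(2\kappa^2)$. So the lemma says
\[
\|\bar\theta-\theta^*\|^2+\mathrm{tr}\,\Sigma\le\eta_n^2:=\frac{4D'}{\lambda(k)n}.
\]
If $\eta_n\le1/2$, then $\Sigma\preceq I/4$. Hence $Z$ has full column rank,
$\bar\theta=(I-\Sigma)\theta_{\rm LS}$, and
\[
\|\Pi_K\theta_{\rm LS}-\theta^*\|\le\|\theta_{\rm LS}-\theta^*\|
=\|(I-\Sigma)^{-1}(\bar\theta-\theta^*+\Sigma\theta^*)\|
\le\tfrac43(\eta_n+\eta_n^2)\le2\eta_n.
\]
By Lemma~\ref{lem:round}, applied with the original $K$, each of the next $2n$
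rounds costs at most $4\beta\eta_n$. The same is trivially true if
$\eta_n>1/2$. At most $8D'$ initial rounds are not covered in this way. Summing
over powers of two $n\le T$ gives
$\Reg(T)\le c\beta\big(D'+\sqrt{D'T/\lambda(k)}\big)$, which is
\eqref{eq:clean}.
\end{proof}

\end{document}
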